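# Reconciliation k-median from a Poll: How Many Voters Must Be Asked?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconciliation $k$-median, introduced by Ordozgoiti and Gionis, elects $k$ out of $m$ candidates to represent $n$ voters. It minimizes the $k$-median cost plus $\lambda$ times the sum of pairwise distances among those elected. We ask whether such a committee can be chosen from a uniform sample of the voters. For ordinary $k$-median, no sample of size $o(n)$ guarantees a bounded approximation ratio. We show that the reconciliation term removes this obstacle, with no assumption on the data, and we determine the sample size required.

Let $N=n/(\lambda k)\ge1$, $k\ge 2$ and $m\ge 2k$. The best expected ratio achievable from $M$ sampled voters is
$$1+\Theta\Big(\frac NM+\min\Big\{1,\sqrt{\frac{N\log m}{M}}\Big\}\Big),$$
with absolute constants. In particular, the committee size enters only through $N$. The dependence on $m$ has a sharp threshold at ratio 3: each fixed ratio between 1 and 3 takes $\Theta(N\log m)$ voters, and each fixed ratio above 3 takes $\Theta(N)$. In Euclidean, $\ell_1$ and all other metrics of negative type, $\widetilde\Theta(N/\varepsilon^2)$ voters are necessary and sufficient for ratio $1+\varepsilon$ in the worst case, whatever the dimension and the number of candidates.

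## 1 Introduction

Suppose that a large organization wants to appoint a committee. The candidates have made their positions public, but the opinions of the members can be learned only by asking them one at a time. The obvious procedure is to poll some random members and appoint the committee that suits the respondents best. An editor who selects news sources for a large readership is in the same position, since the sources can be studied in advance while the readers must be surveyed.

Under the $k$-median objective this procedure can fail badly. A tiny group with remote opinions may account for almost all the cost, so that every good committee must give it a seat. A poll will usually miss that group. Existing guarantees for uniform sampling therefore have an additive error or assume that all optimal clusters are large.

Ordozgoiti and Gionis [1] proposed to judge a committee $S$ by
$$\sum_{x\in C}d(x,S)+\lambda\sum_{\{s,t\}\subseteq S}d(s,t),\tag{1}$$
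where $C$ is the electorate and $d(x,S)=\min_{s\in S}d(x,s)$. Their aim was to obtain representatives who can agree with each other. We study another effect of the second term. Moving one member a unit distance away from a compact committee costs about $\lambda k$, and it saves each voter at most one unit. So a group of far fewer than $\lambda k$ voters cannot pull a seat toward itself, however remote it is. This suggests that the size of a reliable poll is governed by
$$N=\frac{n}{\lambda k},$$
the number of groups of size $\lambda k$ that fit in the electorate.

This number is small in the intended applications. The experiments in [1] minimize the mean service cost plus $\mu$ times the mean pairwise distance, which gives $N=\Theta(k/\mu)$ for every $n$. For the positive values of $\mu$ used there, $N$ is a few tens at most, even on a dataset with 3.3 million clients.

We prove the following results.

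- We determine the optimal excess of the approximation ratio over 1, up to absolute constant factors, for every poll size and every $\lambda>0$. For $N\geq 1$, ratio $1+\varepsilon$ takes $\Theta(N\varepsilon^{-2}\log m)$ respondents. This is a factor $k$ less than a union bound over committees gives.
- We show that the best committee for the respondents has expected ratio at most $3+8N/M$ in every metric space. No bound independent of $m$ is possible below 3.
- In metrics of negative type we obtain ratio $1+\varepsilon$ from $\widetilde O((N+1)/\varepsilon^2)$ respondents. For $N\geq1$ this is optimal up to logarithmic factors, already on the line.
- We show that the guarantees persist when the polled instance is solved approximately. This gives a constant-factor approximation in time polynomial in $m$ and $N$, whereas the previous algorithms read all $n$ clients.

Section 2 reviews earlier work. Section 3 defines the polling problem and states the lower bounds. Section 4 gives the algorithm and its guarantees, and Section 5 concludes. The longer proofs are in the Appendix.

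## 2 Related work

Ordozgoiti and Gionis [1] proved that minimizing (1) is NP-hard and analyzed local search for it. Spoerhase et al. [2] gave a polynomial-time constant-factor approximation through $k$-facility location, and a way to shrink the set of *candidates*. Both papers assume access to all clients. We know of no earlier sampling bound for this objective.

For ordinary $k$-median, uniform samples give additive guarantees [5, 6]. Multiplicative guarantees are known when every optimal cluster has at least $\beta n/k$ points. Under this assumption Meyerson et al. [4] obtained a constant factor. Huang, Jiang and Lou [3], whose work is the closest to ours, obtained ratio $1+\varepsilon$ from $\widetilde O(k^2/(\beta\varepsilon^3))$ samples in Euclidean space, and from $\mathrm{poly}(k\varepsilon^{-1}\beta^{-1}\log|X|)$ samples in a finite metric $X$. Their lower bound is $\Omega(1/\beta)$, and their sample must be clustered under a balance constraint. Our parameter $N$ plays the role of their $k/\beta$. We need neither the assumption nor the constraint, and our bounds have no further factor $k$.

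For a single center no assumption is needed. Indyk [7] observed that a sample can compare two centers even when it cannot estimate their costs. Carmel and Krauthgamer [8] developed this into the notion of a stable coreset, and dimension-free bounds for one center followed [9, 10]. Our error measure $Z$ is the relative cost-difference error of [8], applied to (1).

Several techniques below are borrowed. Comparing a sum of pairwise distances with a star is standard, as is routing clients through their optimal centers. Chaining [12] has been applied to clustering in [3, 11], and our one-sided approximations are in the spirit of bracketing [13]. The proof for negative type adapts Zhang's perceptron-based covers [14] and the square-root device of Srebro et al. [15]. The new ingredient is that the reconciliation term of a committee pays for the number of bits needed to describe it, at all scales simultaneously.

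## 3 Problem formulation

### 3.1 Preliminaries

Let $(X,d)$ be a finite metric space. Let $F\subseteq X$ be a set of $m$ facilities (candidates), and let $C$ be a multiset of $n$ clients (voters) in $X$. A *committee* is a $k$-element subset of $F$. Throughout, $2\le k<m$ and $\lambda>0$. Put
$$N=\frac n{\lambda k},\qquad K=\max\{1,2N\}.$$

Let $P$ be the uniform distribution on $C$, and write $Pu$ for the mean of a function $u$ under $P$. We divide (1) by $n$ and work with
$$\mathrm{cost}(S)=f(S)+g(S),\qquad f(S)=P\,d(\cdot,S),\qquad g(S)=\frac1{Nk}\sum_{\{s,t\}\subseteq S}d(s,t).$$
Fix an optimal committee $O$, and let $\mathrm{opt}=\mathrm{cost}(O)>0$. For a random variable $Y$, write $\|Y\|_2=(\mathbb EY^2)^{1/2}$. Constants in asymptotic notation are absolute unless a subscript indicates otherwise.

### 3.2 Choosing representatives from a poll

A *poll* consists of $M$ independent draws $x_1,\dots,x_M$ from $P$. We denote its empirical distribution by $\hat P$, and set $\hat f(S)=\hat P\,d(\cdot,S)$ and $\widehat{\mathrm{cost}}=\hat f+g$.

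**Problem 1.** Given $(X,d)$, $F$, $k$, $N$ and a poll, but not $C$, output a committee $S$ for which $\mathbb E\,\mathrm{cost}(S)/\mathrm{opt}$ is small.

Let $\rho=\rho(M,N,k,m)$ be the infimum, over all randomized rules, of the worst expected ratio on instances with parameters $N$ and $k$ and at most $m$ facilities. The number of clients is unrestricted. The following lower bounds hold regardless of running time, and are proved in Appendix A.1.

**Lemma 1.** Let $m\ge2k$.

1. $\rho\ge N/(8M)$, even on the line.
2. If $N\ge1$ or $m\ge2k^2$, then $\rho\ge1+\Omega\big(\min\{1,\sqrt{(N+1)\log m/M}\}\big)$.
3. For every $\tau<3$ there is $c_\tau>0$ such that $\rho>\tau$ whenever $N,m\ge1/c_\tau$ and $M\le c_\tau N\ln m$.
4. If $N\ge1$, then $\rho\ge1+\Omega\big(\min\{1,\sqrt{N/M}\}\big)$, even on the line.

### 3.3 Bounds on the objective

A poll cannot estimate $f(S)$, because a single unseen client may dominate it. We estimate differences instead. Let $o(x)$ be a member of $O$ nearest to $x$, and define
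$$\varphi_S(x)=d(x,S)-d(x,O),\qquad z_S(x)=d(o(x),S).$$
The *hub* of $S$ is a fixed member $h\in S$ that minimizes $\sum_{s\in S}d(s,h)$. Denote this minimum by $B(S)$, and let $D(S)$ be the diameter of $S\cup O$.

**Lemma 2.** For every committee $S$ and every $x\in X$,
$$B(S)\le2N g(S),\qquad |\varphi_S(x)|\le D(S)\le2K\,\mathrm{cost}(S),\tag{2}$$
$$0\le z_S(x)-\varphi_S(x)\le2\min\{d(x,O),D(S)\}.\tag{3}$$

*Proof.* The average of $\sum_sd(s,h)$ over $h\in S$ is $2Ng(S)$, which bounds $B(S)$.

The diameters of $S$ and $O$ are at most $B(S)$ and $B(O)$. Some client $y$ satisfies $d(y,S)+d(y,O)\le f(S)+f(O)$. Hence
$$D(S)\le B(S)+f(S)+f(O)+B(O)\le K(\mathrm{cost}(S)+\mathrm{opt}).$$
The triangle inequality gives $|\varphi_S|\le D(S)$ and $z_S-2d(\cdot,O)\le\varphi_S\le z_S$. Since also $z_S\le D(S)$, (3) follows. ∎

We measure the error of a poll by
$$Z=\max_S\frac{|(\hat P-P)\varphi_S|}{\mathrm{cost}(S)}.$$

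## 4 The polling algorithm

The algorithm treats the respondents as the electorate. It can use any $\alpha$-approximation algorithm for (1), and exhaustive search gives $\alpha=1$.

> **Algorithm 1: Poll**
> 1. Draw $M$ clients uniformly at random, with replacement.
> 2. Form the instance with these clients, facilities $F$, and penalty weight $\lambda M/n$.
> 3. Return an $\alpha$-approximate solution $\hat S$ of this instance.

The analysis uses only the inequality $\widehat{\mathrm{cost}}(\hat S)\le\alpha\,\widehat{\mathrm{cost}}(O)$. Theorems 1–3 are proved in Appendix A.2. The first holds for every poll size and does not involve $m$.

**Theorem 1.** In every metric space,
$$\mathbb E\,\mathrm{cost}(\hat S)\le\Big(\alpha+2+\frac{4(\alpha+1)N}{M}\Big)\mathrm{opt}.$$

With $O(\log m)$ times as many respondents, the additive 2 can be made an arbitrarily small constant.

**Theorem 2.** Let $\delta\in(0,1)$ and $\ell=\ln(4m/\delta)$. In every metric space, with probability at least $1-\delta$,
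$$Z\le8\sqrt{K\ell/M}+16K\ell/M.$$
Moreover, if $M\ge16K\ln m$, then
$$\mathbb E\,\mathrm{cost}(\hat S)\le\alpha\Big(1+O\big(\sqrt{K\log m/M}\big)\Big)\mathrm{opt}.$$

A metric has *negative type* if its points can be placed in a Hilbert space so that $d(x,y)=\|x-y\|^2$. Euclidean, $\ell_1$, Hamming, Jaccard and tree metrics are examples (see [8, 18]). For these metrics the factor $\log m$ is not needed.

**Theorem 3.** There is an absolute constant $c$ such that the following holds. If $d$ has negative type, $\varepsilon\in(0,1)$, and
$$M\ge c\,\frac{N+1}{\varepsilon^2}\ln^3\frac{N+2}{\varepsilon},$$
then $\mathbb E\,\mathrm{cost}(\hat S)\le\alpha(1+\varepsilon)\,\mathrm{opt}$.

For $N\geq1$ and small $\varepsilon$, Lemma 1(4) shows that this is optimal up to the logarithmic factor. In general metrics the bounds match.

**Theorem 4.** Let $m\ge2k$, and if $N<1$ assume also that $m\ge2k^2$. For every $M\ge1$,
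$$\rho-1=\Theta\Big(\frac NM+\min\Big\{1,\sqrt{\frac{(N+1)\log m}{M}}\Big\}\Big).$$

*Proof.* For the upper bound take $\alpha=1$. If $M\ge16K\ln m$, apply Theorem 2. Otherwise the minimum is $\Omega(1)$, and Theorem 1 applies.

For the lower bound, Lemma 1(2) gives the second term. If $N/M\le16$, the first term is at most 16 times the second. If $N/M>16$, Lemma 1(1) gives $\rho-1\ge N/(16M)$. ∎

For $N\ge1$ and $m\ge2k$, these results give the following worst-case poll sizes.

| Metric | Target ratio | Respondents |
|---|---|---|
| General | $1+\varepsilon$, with $\varepsilon$ small | $\Theta(N\varepsilon^{-2}\log m)$ |
| General | fixed $\tau\in(1,3)$ | $\Theta_\tau(N\log m)$, for large $N$ and $m$ |
| General | $\tau>3$ | between $N/(8\tau)$ and $\lceil 8N/(\tau-3)\rceil$ |
| Negative type | $1+\varepsilon$, with $\varepsilon$ small | $\widetilde\Theta(N\varepsilon^{-2})$ |

**Running time.** Take $M=\lceil N\rceil$, and use the polynomial-time constant-factor algorithm of [2] in step 3. By Theorem 1 the expected ratio is constant. Given sampling access to the clients and oracle access to $d$, the running time is polynomial in $m$ and $\lceil N\rceil$. For the averaged objective used in the experiments of [1], it does not depend on $n$.

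**Reusing the poll.** If $Z\le\varepsilon<1$, then all committees $S,S'$ satisfy
$$\big|(\hat f(S)-\hat f(S'))-(f(S)-f(S'))\big|\le\varepsilon\,(\mathrm{cost}(S)+\mathrm{cost}(S')).$$
The left side does not involve $\lambda$, and the right side increases with $\lambda$. So optimizing on this one poll gives ratio $(1+\varepsilon)/(1-\varepsilon)$ for all weights $\lambda'\ge\lambda$ simultaneously. The same holds under any restriction on the admissible committees, such as party quotas, even if the restriction is chosen after the poll is seen.

## 5 Conclusions

Penalizing disagreement among representatives makes it possible to elect them from a poll. The size of the poll is governed by $n/(\lambda k)$, and solving the polled instance is optimal up to constant factors. We leave two questions open. One is whether a poll of size independent of $m$ can achieve ratio exactly 3. The other is which logarithmic factors in Theorem 3 are necessary. We have not optimized the constants or evaluated the method experimentally.

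## Appendix

### A.1 Hardness results

We prove Lemma 1. Electorates are described by their distributions. Any finite family of rational distributions is realized by multisets of a common size $n$, with $\lambda=n/(Nk)$.

In parts 2–4 we also allow irrational probabilities and coincident facilities. Each family is finite and has positive optima. The bounds therefore carry over by continuity when the probabilities are approximated by rationals and the facilities are moved slightly apart.

**Part 1.** On the line, put $k$ facilities in $[-\zeta,0]$, one of them at $0$, and put another facility at $1$. In the first electorate all clients are at $0$. In the second, a fraction $p=1/(2M)$ is at $1$ and the rest are at $0$. We let $\zeta\to0$.

Consider the behavior of a rule when all respondents are at $0$. Suppose that it selects facility $1$ with probability at least $1/2$. A committee containing $1$ costs at least $(k-1)/(Nk)$, while the optimum of the first electorate tends to zero. So the ratio is unbounded.

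Otherwise, consider the second electorate, whose optimum is at most $1/N+o(1)$. All respondents are at $0$ with probability at least $1/2$. With probability at least $1/4$, the rule therefore omits facility $1$ and pays at least $p$. Hence $\rho\ge pN/4=N/(8M)$.

**A construction for parts 2 and 3.** Take points $s_0,s_1,\dots,s_q$ at mutual distance 2. Add the vectors $y\in\{0,1\}^q$ as further points, also at mutual distance 2. Set $d(y,s_0)=3$, and $d(y,s_i)=3-2y_i$ for $i\ge1$. This is a metric, because distances within each of the two groups equal 2 and distances across them are 1 or 3.

Let $q=m-k+1$, so that $q\ge m/2+1\ge3$. The facilities are $k-1$ copies of $s_0$ and the *outsiders* $s_1,\dots,s_q$. A committee with $j$ outsiders, where $1\le j\le k$, has penalty
$$g_j=\frac{j(2k-j-1)}{Nk}.$$
This is nondecreasing in $j$, with $g_1\le2/N$ and $g_j\ge j/(2N)$. If $k\ge3$, then $g_2-g_1\ge2/(3N)$.

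Given $p,\beta,\beta'$, define $P_i$ for $1\le i\le q$ as follows. With probability $1-p$ the client is at $s_0$. Otherwise it is a vector with independent coordinates, where coordinate $i$ has mean $\beta'$ and the others have mean $\beta$. The reference distribution $P_0$ is the same, except that all coordinates have mean $\beta$. The electorate is $P_i$ for a uniformly random $i$.

**Part 2.** First let $N\ge1$. Set
$$p=\frac1{3N},\qquad\beta=\frac12,\qquad\beta'=\frac12+\gamma,\qquad\gamma^2=\min\Big\{\frac14,\frac{\ln q}{40pM}\Big\}.$$
Under $P_i$, the committee whose only outsider is $s_i$ costs $g_1+2p-2p\gamma\le8p$. Every other committee costs at least $g_1+2p$:

- With a single wrong outsider, the service cost is $2p$.
- With several outsiders and $k\ge3$, the penalty alone is at least $g_1+2p$.
- With two outsiders and $k=2$, the clients at $s_0$ contribute $2(1-p)\ge2p$.

Thus every wrong committee has ratio at least $1+\gamma/4$.

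We use Fano's inequality [17] in the following form. If $i$ is uniform on $\{1,\dots,q\}$ and $\mathrm{KL}(Q_i\|Q_0)\le\kappa$ for all $i$, then any guess of $i$ from a draw of $Q_i$ fails with probability at least $1-(\kappa+\ln2)/\ln q$.

Here $\mathrm{KL}(P_i^M\|P_0^M)\le4Mp\gamma^2\le(\ln q)/10$. Since $q\ge3$, every rule fails with probability at least $1/4$. Hence $\rho\ge1+\gamma/16$, as required.

Now let $N<1$ and $m\ge2k^2$. Use the same metric with $q=\lfloor m/k\rfloor\ge\max\{3,\sqrt m\}$. The facilities are now $k$ copies of each of $s_1,\dots,s_q$. Set $p=1$, and define $\beta,\beta',\gamma$ by the same formulas.

The committee located at $s_i$ costs $2-2\gamma$, and a committee at any other single location costs 2. A committee that uses several locations has $f\ge1$ and $g\ge2(k-1)/(Nk)\ge1$. Fano's inequality now gives $\rho\ge1+\gamma/4$.

**Part 3.** Return to the construction with $q=m-k+1$. Choose $A\ge1$ with $3A/(A+2)>\tau$, and let $N\ge A$. Set $p=A/N$, $\beta=1/(4A)$ and $\beta'=1$. Under $P_i$ we have $\mathrm{opt}\le p+2/N=p(A+2)/A$.

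A committee with $j\ge6A$ outsiders has penalty at least $3p$. A committee with $j$ outsiders that omits $s_i$ costs at least
$$p(3-2j\beta)+\frac j{2N}=3p.$$
So the rule pays at least $3p$ unless it outputs fewer than $6A$ outsiders, one of which is $s_i$. Call this event $E_i$. For any output, at most $6A$ of the events $E_i$ hold.

Let $H$ be the number of respondents not at $s_0$. The likelihood ratio of $P_i^M$ to $P_0^M$ is at most $\beta^{-H}$. Therefore
$$\frac1q\sum_i\Pr\nolimits_{P_i}(E_i)\le\frac{6A}q\,\mathbb E_{P_0}\beta^{-H}\le\frac{6A}q\Big(1+\frac p\beta\Big)^M\le\frac{6A}q\,e^{4A^2M/N}.$$
For $M\le N\ln q/(8A^2)$ this is at most $6A/\sqrt q$, and so
$$\rho\ge\frac{3A}{A+2}\Big(1-\frac{6A}{\sqrt q}\Big).$$
This exceeds $\tau$ when $m$ is large enough.

**Part 4.** On the line, put $k-1$ facilities at $0$ and one at each of $\pm1$. Let $p=1/(3N)$ and $\gamma^2=\min\{1/16,\,1/(32pM)\}$. Both electorates have mass $1-p$ at $0$. They put masses $p(1/2+\gamma)$ and $p(1/2-\gamma)$ on the points $\pm1$, in the two possible orders.

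The committee that omits the lighter point costs $(k-1)/(Nk)+p(1/2-\gamma)\le4p$. Omitting the heavier point costs $2p\gamma$ more. A committee containing both points has penalty $2(k-1)/(Nk)$, so it costs at least $p$ more. Every wrong committee thus has ratio at least $1+\gamma/2$.

The KL divergence between the two distributions of the poll is at most $16Mp\gamma^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Every rule therefore errs with probability at least $1/4$ on one of the electorates, and $\rho\ge1+\gamma/8$. ∎

### A.2 Approximation guarantees

We begin by bounding the harm done when the poll misjudges the sizes of the optimal clusters. These clusters may be arbitrarily small, and most of them may be missed altogether.

**Lemma 3.** For every $\eta\in(0,1]$ there is a random variable $W_\eta\ge0$ such that, for all committees $S$ simultaneously,
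$$f(S)\le f(O)+(1+\eta)\hat Pz_S+W_\eta.$$
It satisfies $\mathbb EW_\eta\le4B(O)/(\eta M)$ and $\|W_1\|_2\le24B(O)/M$.

*Proof.* For $U\subseteq O$, let $\pi(U)$ and $\hat\pi(U)$ be the probabilities that $o(x)\in U$ under $P$ and $\hat P$. Put
$$e(U)=\big(\pi(U)-(1+\eta)\hat\pi(U)\big)^+.$$
This vanishes if $\pi=\pi(U)$ is zero. Otherwise, the inequality $(y-a)^+\le y^2/(4a)$ with $a=\eta\pi$ gives
$$\mathbb E\,e(U)\le\frac{(1+\eta)^2\,\mathbb E(\pi-\hat\pi)^2}{4\eta\pi}\le\frac1{\eta M}.$$
For $\eta=1$, the Chernoff bound gives $\mathbb E\,e(U)^2\le\pi^2\exp(-M\pi/8)\le36/M^2$.

Let $h$ be the hub of $O$. For $r>0$, partition $O$ into the block $\{o:d(o,h)<r\}$ and singletons. Let $w(r)$ be the sum of $e(U)$ over all blocks of this partition, and define
$$W_\eta=2\int_0^\infty w(r)\,dr.$$
Let $a(r)=|\{o\in O:d(o,h)\ge r\}|$. If $a(r)=0$, then $w(r)=e(O)=0$. Otherwise there are at most $2a(r)$ blocks. Since $\int_0^\infty a(r)\,dr=B(O)$, the two moment bounds follow from linearity and Minkowski's inequality.

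Now fix $S$, and let $U_t=\{o\in O:d(o,S)>t\}$. Suppose that $r=|t-d(h,S)|>0$. For every $o$ with $d(o,h)<r$, the number $d(o,S)$ lies on the same side of $t$ as $d(h,S)$. So $U_t$ is a union of blocks of the partition at radius $r$. Hence
$$Pz_S-(1+\eta)\hat Pz_S=\int_0^\infty\big(\pi(U_t)-(1+\eta)\hat\pi(U_t)\big)\,dt\le\int_0^\infty w\big(|t-d(h,S)|\big)\,dt\le W_\eta.$$
Finally, $f(S)\le f(O)+Pz_S$ by (3). ∎

**Proof of Theorem 1.** The triangle inequality gives $\hat Pz_S\le\hat f(O)+\hat f(S)$. By Lemma 3,
$$\mathrm{cost}(\hat S)\le f(O)+(1+\eta)\big(\hat f(O)+\alpha\,\widehat{\mathrm{cost}}(O)\big)+W_\eta.$$
Put $\nu=N/M$. Taking expectations and using $B(O)\le2Ng(O)$, we get
$$\mathbb E\,\mathrm{cost}(\hat S)\le\big[1+(1+\eta)(1+\alpha)\big]f(O)+\big[(1+\eta)\alpha+8\nu/\eta\big]g(O).$$
Choose $\eta=\min\{1,4\nu\}$. The first bracket is at most $\alpha+2+4(\alpha+1)\nu$. The second equals $\alpha+2+4\alpha\nu$ if $4\nu\le1$, and $2\alpha+8\nu$ otherwise. In both cases it obeys the same bound. ∎

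To pass from a bound on $Z$ to a bound on the expected cost, we must control rare polls that contain very remote respondents. Let $R_i=d(x_i,O)$, and define the trimmed mean
$$T=\frac1M\Big(\sum_iR_i-\max_iR_i\Big).$$
Then $(MT)^2\le(\sum_iR_i)^2-\max_iR_i\cdot\sum_iR_i\le\sum_{i\ne j}R_iR_j$. By independence,
$$\|T\|_2\le f(O).$$
Apply (3) with the bound $2D(S)$ for the respondent farthest from $O$, and with the bound $2R_i$ for the others. Together with (2), this gives
$$0\le\hat P(z_S-\varphi_S)\le2T+\frac{4K}M\,\mathrm{cost}(S).\tag{4}$$

**Lemma 4.** If $M\ge16K$, then $\mathbb E\,\mathrm{cost}(\hat S)\le\alpha\,(1+15\|Z\|_2+16K/M)\,\mathrm{opt}$.

*Proof.* Let $Y=(\alpha-1)\widehat{\mathrm{cost}}(O)$, so that $\mathbb EY=(\alpha-1)\mathrm{opt}$. The guarantee on $\hat S$ reads
$$\hat P\varphi_{\hat S}+g(\hat S)\le g(O)+Y.\tag{5}$$
Lemma 3 with $\eta=1$, combined with (4) and (5), gives
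$$\mathrm{cost}(\hat S)\le2\,\mathrm{opt}+2Y+4T+W_1+\frac{8K}M\mathrm{cost}(\hat S).$$
Since $8K/M\le1/2$, we obtain $\mathrm{cost}(\hat S)\le V+4Y$, where $V=4\,\mathrm{opt}+8T+2W_1$. The bounds on $T$ and $W_1$ give $\|V\|_2\le15\,\mathrm{opt}$.

By (5) and the definition of $Z$,
$$\mathrm{cost}(\hat S)\le\mathrm{opt}+Y+Z\,\mathrm{cost}(\hat S)\le\mathrm{opt}+Y+ZV+4ZY.$$
Cauchy–Schwarz gives $\mathbb E[ZV]\le15\|Z\|_2\,\mathrm{opt}$.

By (2), replacing one respondent changes $Z$ by at most $4K/M$. Hence $\mathbb E[Z\mid x_i]\le\mathbb EZ+4K/M$. Since $Y$ is an average of nonnegative functions of single respondents,
$$\mathbb E[ZY]\le(\mathbb EZ+4K/M)(\alpha-1)\,\mathrm{opt}.$$
Adding these bounds proves the lemma. ∎

**Proof of Theorem 2.** List each committee $S$ as $s_1,\dots,s_k$. The hub comes first, and the other members follow in nonincreasing order of $r_i=d(s_i,s_1)$, with ties broken by a fixed rule. Let $J=\lceil\log_2k\rceil$. For $1\le j\le J$, call two committees *$j$-equivalent* if their lists agree in the first $\min\{2^j,k\}$ places.

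Fix a sign, and put $u^S=(\pm\varphi_S)^+$. Then $Pu^S\le\max\{f(S),f(O)\}\le\mathrm{cost}(S)$. Define $u_0^S=0$ and
$$u_j^S(x)=\min\{u^{S'}(x):S'\text{ is $j$-equivalent to }S\}.$$
The equivalence classes shrink as $j$ grows, so $0=u^S_0\le u^S_1\le\dots\le u^S_J=u^S$.

The increment $\Delta_j^S=u^S_j-u^S_{j-1}$ is nonnegative and depends only on the $j$-equivalence class of $S$. It is therefore one of at most $m^{2^j}$ functions, none of which depends on the poll. Also,
$$\sum_jP\Delta_j^S=Pu^S\le\mathrm{cost}(S).\tag{6}$$

Next we bound $b_j=\max_x\Delta^S_j(x)$. By (2), $b_1\le D(S)$. For $1\le j<J$, let $Q=\{s_1,\dots,s_{2^j}\}$. Any committee $S'$ that is $j$-equivalent to $S$ contains $Q$, and its other members lie within $r_{2^j}$ of $s_1$. Thus
$$d(x,Q)-r_{2^j}\le d(x,S')\le d(x,Q).$$
It follows that $u^S-u^S_j\le r_{2^j}$, and so $b_{j+1}\le r_{2^j}$. The ordering gives $2^{j-1}r_{2^j}\le\sum_{2^{j-1}<i\le2^j}r_i$. Therefore
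$$\sum_j2^jb_j\le2D(S)+4B(S)\le8K\,\mathrm{cost}(S).\tag{7}$$
This step uses that the penalty is a sum over all pairs. A bound on the diameter alone would lose a factor $k$ here.

Bernstein's inequality [16] implies that, for a fixed function $\Delta$ with values in $[0,b]$,
$$|(\hat P-P)\Delta|\le\sqrt{2tb\,P\Delta/M}+tb/M$$
with probability at least $1-2e^{-t}$. Apply it with $t=2^j\ell$ to all increments of level $j$, for both signs. The total failure probability is at most
$$4\sum_{j\ge1}m^{2^j}e^{-2^j\ell}=4\sum_{j\ge1}(\delta/4)^{2^j}\le\delta.$$
When no failure occurs, Cauchy–Schwarz, (6) and (7) give, for every $S$,
$$|(\hat P-P)u^S|\le\sqrt{\frac{2\ell}M\sum_j2^jb_j\sum_jP\Delta^S_j}+\frac\ell M\sum_j2^jb_j\le\Big(4\sqrt{\frac{K\ell}M}+\frac{8K\ell}M\Big)\mathrm{cost}(S).$$
Adding the bounds for the two signs proves the first claim.

For $M\ge16K\ln m$, integrating this tail bound gives $\|Z\|_2=O(\sqrt{K\log m/M})$. The second claim then follows from Lemma 4. ∎

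For metrics of negative type, identify $X$ with a subset of a Hilbert space in which $d(x,y)=\|x-y\|^2$. We avoid the factor $\log m$ by describing committees in terms of the respondents.

**Lemma 5.** Fix $x_1,\dots,x_M$, a number $L>0$, and an integer $t$ with $1\le t\le4M$. Let $\theta=\sqrt{KL/t}$. There is a set of $\exp(O(t\log2M))$ vectors in $\mathbb R^M$ with the following property. For every $S$ with $\mathrm{cost}(S)\le L$, some vector $y$ in the set satisfies
$$\big|y_i-\sqrt{d(x_i,S)}\big|\le6\theta\quad\text{for all }i.$$

*Proof.* Fix $o\in O$, and let $h$ be the hub of $S$. By (2),
$$\|h-o\|^2\le2t\theta^2,\qquad\sum_{s\in S}\|s-h\|^2\le t\theta^2.$$
Discard the members $s\ne h$ with $\|s-h\|\le\theta$. This changes each value $\min_s\|x_i-s\|$ by at most $\theta$. Let $s_1,\dots,s_q$ be the remaining members, including $h$. Then $q\le t+1$.

We construct approximations $\tilde s_j=a+w_j$, starting from $a=o$ and $w_1=\dots=w_q=0$. The potential
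$$\Psi=\|h-a\|^2+\sum_j\|s_j-h-w_j\|^2$$
is initially at most $3t\theta^2$. Suppose that some pair $(i,j)$ satisfies
$$|\langle s_j-\tilde s_j,\;x_i-\tilde s_j\rangle|>2\theta\,\|x_i-\tilde s_j\|.\tag{8}$$
Let $u=\pm(x_i-\tilde s_j)/\|x_i-\tilde s_j\|$, with the sign chosen so that $\langle s_j-\tilde s_j,u\rangle>2\theta$. Add $\theta u$ to both $a$ and $w_j$. The potential changes by
$$-2\theta\langle s_j-\tilde s_j,u\rangle+2\theta^2<-2\theta^2.$$
So after at most $2t$ such steps no pair satisfies (8). The final points $\tilde s_j$ are determined by $q$ and the sequence of triples $(i,j,\pm)$.

Let $e_j=\|s_j-\tilde s_j\|$, so that $e_j\le\sqrt{2\Psi}\le\sqrt{6t}\,\theta$. Put $v_{ij}=(\|x_i-\tilde s_j\|^2+e_j^2)^{1/2}$. Since (8) fails,
$$\big|\,\|x_i-s_j\|^2-v_{ij}^2\big|\le4\theta v_{ij},\qquad\text{and hence}\qquad\big|\,\|x_i-s_j\|-v_{ij}\big|\le4\theta.$$
Round each $e_j$ down to a multiple of $\theta$, which changes $v_{ij}$ by at most $\theta$. Let $y_i$ be the minimum over $j$ of the resulting values. The total error is at most $6\theta$.

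The vector $y$ is determined by $q$, the triples and the rounded $e_j$. It therefore takes at most
$$(t+1)\,\big(2M(t+1)+1\big)^{2t}\,\big(\sqrt{6t}+1\big)^{t+1}=\exp(O(t\log 2M))$$
values. ∎

**Proof of Theorem 3.** Let $\kappa=K\ln^3(2M)/M$. By taking $c$ large, we may assume that $M\ge16K$ and that $\kappa$ is at most any prescribed constant multiple of $\varepsilon^2$. By Lemma 4, it suffices to prove that $\|Z\|_2=O(\sqrt\kappa)$ when $\kappa\le1$.

*Expensive committees.* Suppose that $\mathrm{cost}(S)>M\,\mathrm{opt}$, and let $h$ be the hub of $O$. The function $z_S$ differs from the constant $d(h,S)$ by at most $B(O)$. By (3) and (4),
$$\frac{|(\hat P-P)\varphi_S|}{\mathrm{cost}(S)}\le\frac{2B(O)+2f(O)+2T}{M\,\mathrm{opt}}+\frac{4K}M.$$
The right side does not depend on $S$, and its $\|\cdot\|_2$ norm is at most $10K/M$.

*The remaining committees.* Let $\mathcal S=\{S:\mathrm{cost}(S)\le M\,\mathrm{opt}\}$. For $S\in\mathcal S$, let $L_S$ be the least number of the form $2^a\,\mathrm{opt}$, with $a\geq0$ an integer, that is at least $\mathrm{cost}(S)$. It takes $O(\log2M)$ values. Define
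$$\psi_S=\frac{\varphi_S}{L_S},\qquad Z'=\max_{S\in\mathcal S}|(\hat P-P)\psi_S|,\qquad\Lambda=\max_{S\in\mathcal S}\frac{\hat f(S)}{L_S}.$$
Then $\|Z\|_2\le2\|Z'\|_2+10K/M$. From $\hat f(S)=\hat f(O)+\hat P\varphi_S$ we get $\Lambda\le\hat f(O)/\mathrm{opt}+1+Z'$, and so
$$\mathbb E\Lambda\le2+\|Z'\|_2.\tag{9}$$

Condition on the poll, and regard functions as vectors in $\mathbb R^M$ with norm $\|v\|_M=(\frac1M\sum_iv_i^2)^{1/2}$. By (2),
$$\|\psi_S\|_M^2\le2K\,\frac{\hat f(S)+\hat f(O)}{L_S}\le4K\Lambda.$$

Let $J=\lceil\log_4M\rceil$. For $0\le j\le J$, take the vector $y$ that Lemma 5 provides for $S$ with $L=L_S$ and $t=4^j$. Put $y_i'=(y_i-6\theta)^+$. Then $0\le\sqrt{d(x_i,S)}-y'_i\le12\theta$, so
$$0\le d(x_i,S)-(y_i')^2\le24\,\theta\sqrt{d(x_i,S)}.$$
Define $\psi^{(j)}_S(x_i)=\big((y'_i)^2-d(x_i,O)\big)/L_S$, and set $\psi_S^{(-1)}=0$. For $0\le j\le J$ we obtain
$$\|\psi_S-\psi^{(j)}_S\|_M\le24\cdot2^{-j}\sqrt{K\Lambda}.$$
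Thus the increment $\psi^{(j)}_S-\psi^{(j-1)}_S$ has norm $O(2^{-j}\sqrt{K\Lambda})$. As $S$ ranges over $\mathcal S$, this increment takes $\exp(O(4^j\log2M))$ values.

Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs. The sub-Gaussian maximal inequality [16] gives, for every finite $\mathcal V\subset\mathbb R^M$,
$$\Big\|\max_{v\in\mathcal V}\Big|\frac1M\sum_i\sigma_iv_i\Big|\,\Big\|_2=O\Big(\max_{v\in\mathcal V}\|v\|_M\sqrt{\frac{\log(2|\mathcal V|)}M}\Big).$$
Each of the $J+1$ levels therefore contributes $O(\sqrt{K\Lambda\log(2M)/M})$. By Cauchy–Schwarz, the remainder $\psi_S-\psi_S^{(J)}$ contributes at most $24\sqrt{K\Lambda/M}$. Summing the contributions gives
$$\mathbb E_\sigma\max_{S\in\mathcal S}\Big|\frac1M\sum_i\sigma_i\psi_S(x_i)\Big|^2=O(\kappa\Lambda).$$

By the symmetrization inequality [16], $\mathbb E(Z')^2$ is at most four times the expectation of the left side over the poll. With (9), this yields
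$$\|Z'\|_2^2=O\big(\kappa\,(2+\|Z'\|_2)\big).$$
Since $Z'$ is bounded and $\kappa\le1$, we conclude that $\|Z'\|_2=O(\sqrt\kappa)$. Hence $\|Z\|_2=O(\sqrt\kappa)$. ∎

## References

[1] B. Ordozgoiti and A. Gionis. Reconciliation k-median: Clustering with non-polarized representatives. *WWW*, 2019. arXiv:1902.10419.

[2] J. Spoerhase, K. Khodamoradi, B. Riegel, B. Ordozgoiti and A. Gionis. A constant-factor approximation algorithm for reconciliation k-median. *AISTATS*, PMLR 206:1719–1746, 2023.

[3] L. Huang, S. H.-C. Jiang and J. Lou. The power of uniform sampling for k-median. *ICML*, 2023. arXiv:2302.11339.

[4] A. Meyerson, L. O'Callaghan and S. Plotkin. A k-median algorithm with running time independent of data size. *Machine Learning*, 2004.

[5] N. Mishra, D. Oblinger and L. Pitt. Sublinear time approximate clustering. *SODA*, 2001.

[6] A. Czumaj and C. Sohler. Sublinear-time approximation algorithms for clustering via random sampling. *Random Structures & Algorithms*, 2007.

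[7] P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.

[8] A. Carmel and R. Krauthgamer. Stable coresets: Unleashing the power of uniform sampling. arXiv:2509.22189.

[9] A. Carmel, R. Krauthgamer and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348.

[10] A. Carmel and R. Krauthgamer. Coresets for k-means: When does uniform sampling suffice? arXiv:2610.31491.

[11] V. Cohen-Addad, K. G. Larsen, D. Saulpic and C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. *STOC*, 2022.

[12] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[13] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 1987.

[14] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2002.

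[15] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[16] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.
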